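\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ERC}{\mathrm{ERC}}
\newcommand{\maxcor}{\mathrm{maxcor}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\muhat}{\hat{\mu}}

\begin{document}
\title{A Short Proof of the Regularized Modified BPDN Error Bound
by Least Squares Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized modified-BPDN (reg-mod-BPDN) estimates a sparse signal from noisy
measurements with the help of an inexact support estimate and inexact signal
values on it. Lu and Vaswani showed that, under an exact recovery coefficient
condition, its solution is unique, lies on a prescribed index set and obeys a
computable error bound. We give a short proof of this result. The main step is
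that any vector with a nonzero entry outside the prescribed set has a strictly
larger cost than its own least squares refit on that set. This follows from
expanding one square and applying the triangle inequality. It needs no
subgradient, dual certificate or perturbation argument, and it covers the
smallest allowed regularization weight with no extra work. All three theorems of
Lu and Vaswani follow with their original constants.
\end{abstract}

\begin{IEEEkeywords}
compressive sensing, basis pursuit denoising, partially known support, exact
recovery coefficient
\end{IEEEkeywords}

\section{Introduction}

This work concerns the recovery of a sparse vector $x\in\mathbb{R}^m$ from
\begin{equation}
y=Ax+w, \label{obs}
\end{equation}
where $A$ is a known $n\times m$ matrix and $w$ is noise. Two pieces of side
information are given: a guess $T$ for the support of $x$, and a guess
$\muhat_T$ for its entries on $T$. Either may be wrong. For this setting, Lu and
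Vaswani \cite{LV} introduced {\em reg-mod-BPDN}, which minimizes
\begin{equation}
L(b)\triangleq\gamma\|b_{T^c}\|_1+\frac12\|y-Ab\|_2^2
+\frac{\lambda}{2}\|b_T-\muhat_T\|_2^2 . \label{cost}
\end{equation}
Their main result, \cite[Theorem 1]{LV}, gives conditions under which the
minimizer is unique and vanishes wherever neither $T$ nor the true support is
present, and it bounds the error. The difficult part is the claim about the
support. Once that is known, the error can be read off a linear system.

Our contributions are the following.
\begin{enumerate}
\item We prove the support claim by comparing an {\em arbitrary} vector with its
least squares (LS) refit (Lemma \ref{lem1}). No optimality condition is used.
The same inequality yields uniqueness, including at the threshold value of
$\gamma$.
\item We use this to give one self-contained argument for Theorems 1, 2 and 3 of
\cite{LV}. The bounds are theirs; what is new here is the proof.
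\end{enumerate}

\subsection{Notation and Problem Definition}

Let $N$ be the support of $x$ and let $\Delta\triangleq N\setminus T$ be the set
of indices that $T$ misses. Thus $x$ vanishes outside $T\cup\Delta$. For an index
set $J$, we write $b_J$ for the corresponding entries of a vector, $A_J$ for the
corresponding columns of a matrix, and $J^c$ for the complement in
$\{1,\dots,m\}$. A vector is {\em supported on} $J$ if it vanishes on $J^c$. A
prime denotes transposition, and $\|\cdot\|_2$ of a matrix is its spectral norm.
A maximum over the empty set and the norm of an empty array are both zero. The
task is to bound $\|x-\xhat\|_2$, where $\xhat$ minimizes (\ref{cost}).

\subsection{Related Work}

Taking $T=\emptyset$ in (\ref{cost}) gives basis pursuit denoising (BPDN)
\cite{CDS}. Tropp bounded its error in terms of the exact recovery coefficient
(ERC) \cite[Theorem 8]{relax}. Taking $\lambda=0$ gives modified-BPDN
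\cite{modBPDN}, the noisy counterpart of modified-CS \cite{modCS}. Tropp's
analysis was extended to this case in \cite{modBPDN} and to $\lambda\ge0$ in
\cite{LV}. See \cite{review} for a survey.

\subsection{Some Related Proofs}

We know of three ways in which support claims of this type have been proved.

The first is by {\em perturbation} (\cite[Lemma 6]{relax}, \cite{corr},
\cite{modBPDN}, \cite{LV}). One minimizes over the prescribed set and solves the
subgradient equation of that restricted problem. One then shows that small
perturbations raise the cost and passes from local to global optimality. In
\cite{LV}, the threshold value of $\gamma$ takes three further cases.

The second is by a {\em dual certificate}, or primal-dual witness
\cite{Fuchs,Wain}. The subgradient of the restricted problem is extended to the
remaining coordinates and checked for feasibility. Uniqueness is deduced from
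strict feasibility. This can fail at the threshold, which is the value that
Theorems 2 and 3 of \cite{LV} use, and a further argument is then needed.

The third is by {\em elimination in the optimality conditions}. Van de Geer and
B\"uhlmann \cite[Lemmas 6.1 and 6.2]{vdGB} write the subgradient equations at a
minimizer of the noiseless Lasso and eliminate the coordinates on the prescribed
set. The result contradicts the nonnegativity of a squared norm unless the other
coordinates vanish.

All three go through the subdifferential of the $\ell_1$ norm at a minimizer, and
Lemma \ref{lem1} removes that step. It has two close antecedents. For equality
constrained basis pursuit, Tropp \cite[Theorem 3.3]{greed} applies the
pseudoinverse of the correct columns to a competing representation and shows that
the $\ell_1$ norm drops. Our estimate (\ref{pen}) is that idea. Also, our vector
$e$ is the ``anti-projection'' of \cite{vdGB}, and (\ref{key}) can be viewed as a
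finite-difference form of their calculation, with noise included. We are not
aware of an earlier use of the direct comparison for the penalized problem. The
remaining linear algebra (Proposition \ref{prop1}, Lemma \ref{lem2} and Corollary
\ref{cor1}) is a condensed form of calculations in \cite{LV}. It is proved here
in full, and no result from the literature is assumed.

\subsection{Paper Organization}

Sec. II rewrites the cost and fixes the assumptions. Sec. III states the main
bound and outlines its proof. Sec. IV derives the bounds that need no ERC
hypothesis, and Sec. V concludes. The proofs are in the Appendix.

\section{Reg-mod-BPDN in Stacked Form}

We merge the two quadratic terms by the usual data augmentation (see, e.g.,
\cite{ZH}). Define the matrix $B$ and the vector $z$ by
\begin{equation}
Bb\triangleq\begin{bmatrix}Ab\\ \sqrt{\lambda}\,b_T\end{bmatrix},\quad
z\triangleq\begin{bmatrix}y\\ \sqrt{\lambda}\,\muhat_T\end{bmatrix},
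\quad\text{so that}\quad
L(b)=\frac12\|z-Bb\|_2^2+\gamma\|b_{T^c}\|_1 . \label{stack}
\end{equation}
The columns of $B$ outside $T$ are those of $A$ padded with zeros.

\subsection{Assumptions}

Throughout, $\lambda\ge0$ and $\gamma>0$. Nothing is assumed about the column
norms of $A$ or the distribution of $w$. Positivity of $\gamma$ is implicit in
the statements of \cite{LV} and is used in the proof of its Lemma 3. It cannot be
dropped.\footnote{Take $A=[\,1\ \ 1/2\,]$, $T=\emptyset$, $x=(1,0)'$ and $w=0$.
In the notation of Sec. III, $\ERC(\Delta)=1/2$ and $\gamma^*(\Delta)=0$, but at
$\gamma=0$ the minimizers form a line.}

\section{Bounding the Error}

\subsection{Definitions}

Fix $S\subseteq\Delta$, put $U\triangleq T\cup S$ and $R\triangleq U^c$, and list
indices in the order $T,S,R$. We suppress the dependence on $S$ when no confusion
can result. Let $G\triangleq A_T'A_T+\lambda I$ and
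\begin{equation}
Q\triangleq B_U'B_U=
\begin{bmatrix}G&A_T'A_S\\ A_S'A_T&A_S'A_S\end{bmatrix},\quad
M\triangleq I-A_TG^{-1}A_T',\quad
P\triangleq(A_S'MA_S)^{-1}. \label{QMP}
\end{equation}
The next fact relates $M$ and $P$ to $Q^{-1}$.

\begin{proposition}\label{prop1}
If $Q$ is invertible, then $M$ and $P$ are well defined, and the columns of
$Q^{-1}$ indexed by $S$ form the matrix
\begin{equation}
W=\begin{bmatrix}-G^{-1}A_T'A_SP\\ P\end{bmatrix}. \label{W}
\end{equation}
The rows of $Q^{-1}A_U'$ indexed by $S$ form the matrix $PA_S'M$.
\end{proposition}

Suppose that $Q$ is invertible, and hence positive definite. On the vectors
supported on $U$, the cost $L$ is a positive definite quadratic plus a
nonnegative convex function. It therefore has exactly one minimizer there, which
we call $d$. Let $c$ be the regularized LS estimate on $U$, that is,
\begin{equation}
c_U\triangleq Q^{-1}B_U'z,\qquad c_R\triangleq0 . \label{c}
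\end{equation}
As in \cite{LV}, define
\begin{equation}
\ERC\triangleq1-\max_{j\in R}\|PA_S'MA_j\|_1,\qquad
\gamma^*\triangleq\frac{\|A_R'(y-Ac)\|_\infty}{\ERC}, \label{erc}
\end{equation}
the latter when $\ERC>0$, and the multipliers
\begin{align*}
f_1&\triangleq\sqrt{\|G^{-1}A_T'A_SP\|_2^2+\|P\|_2^2}, &
f_2&\triangleq\|Q^{-1}\|_2,\\
f_3&\triangleq\|Q^{-1}A_U'\|_2, &
f_4&\triangleq\sqrt{\|Q^{-1}A_U'A_{\Delta\setminus S}\|_2^2+1}.
\end{align*}
We collect the error terms that do not involve $\gamma$ in
\begin{equation}
\eta\triangleq\lambda f_2\|x_T-\muhat_T\|_2+f_3\|w\|_2
+f_4\|x_{\Delta\setminus S}\|_2 . \label{eta}
\end{equation}

\subsection{The Error Bound}

\begin{theorem}\label{thm1}
Let $S\subseteq\Delta$. Suppose that $Q(S)$ is invertible, $\ERC(S)>0$ and
$\gamma\ge\gamma^*(S)$. Then
\begin{enumerate}
\item $L$ has exactly one minimizer, $\xhat$;
\item $\xhat=d(S)$, so $\xhat$ is supported on $T\cup S$;
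\item the error satisfies
\begin{equation}
\|x-\xhat\|_2\le\gamma\sqrt{|S|}\,f_1(S)+\eta(S). \label{bound}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[relation to \cite{LV}]
For $S=\Delta$ the last term of (\ref{eta}) is zero, and Theorem \ref{thm1} is
\cite[Theorem 1]{LV}. For general $S$ and $\gamma=\gamma^*(S)$ it is
\cite[Corollary 2]{LV}. The choices $\lambda=0$ and $T=\emptyset$ give the
modified-BPDN and BPDN bounds.
\end{remark}

\subsection{Proof Outline}

For any $b\in\mathbb{R}^m$, define its {\em refit} $p$ by
\begin{equation}
p_U\triangleq Q^{-1}B_U'Bb=b_U+Q^{-1}A_U'A_Rb_R,\qquad p_R\triangleq0 .
\label{refit}
\end{equation}
Thus $Bp$ is the orthogonal projection of $Bb$ onto the range of $B_U$. The proof
has two steps.
\begin{enumerate}
\item Refitting lowers the penalty by at least $\gamma\,\ERC\,\|b_R\|_1$ and
raises the quadratic term by at most $\gamma^*\ERC\,\|b_R\|_1$. Keeping one
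discarded square shows that the total cost strictly falls when $b_R\ne0$ (Lemma
\ref{lem1}). This settles parts 1 and 2.
\item The differences $c-d$ and $c-x$ solve linear systems with matrix $Q$.
Taking norms gives part 3 (Lemma \ref{lem2}).
\end{enumerate}
Both lemmas are stated and proved in Appendix B.

\section{Bounds without an ERC Hypothesis}

Theorem \ref{thm1} leaves $S$ free, so one may choose a set for which its
hypotheses hold. Let
\[
\mathcal{G}\triangleq\{S\subseteq\Delta:\ Q(S)\text{ is invertible and }
\ERC(S)>0\}.
\]
Since $\ERC(\emptyset)=1$, this family contains $\emptyset$ whenever $\lambda>0$
or $A_T$ has full column rank. We assume this from now on. (Otherwise $L$ is
constant along a null vector of $A_T$ and never has a unique minimizer.)

For $S\in\mathcal{G}$, let
$\maxcor\triangleq\max_{j\in R}\|A_j'A_{T\cup\Delta}\|_2$.\footnote{The
definition displayed in \cite[Corollary 3]{LV} has a stray complement, which
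makes the range $j\in U$. The proof there uses $j\in R$, as we do. With $j\in U$
the bound is false: for columns $(1,0)',(0,10)',(0,0)'$, $T=\emptyset$,
$x=(100,1,0)'$, $w=0$ and $S=\{1\}$, one gets $\gamma^*=100$ and $\xhat=0$, while
the bound would be $2$.} Put
\begin{equation}
\theta\triangleq\frac{\sqrt{|S|}\,f_1\,\maxcor}{\ERC},\qquad
g(S)\triangleq(1+\theta)\,\eta+\frac{\sqrt{|S|}\,f_1\|A_R'w\|_\infty}{\ERC}.
\label{g}
\end{equation}
This is the function $g$ of \cite[Corollary 3]{LV}. Its coefficients there are
$g_1=(1+\theta)\lambda f_2$, $g_2=(1+\theta)f_3$ and $g_3=(1+\theta)f_4$, and
$g_4$ is the last term of (\ref{g}).

\begin{corollary}\label{cor1}
If $S\in\mathcal{G}$ and $\gamma=\gamma^*(S)$, then $L$ has exactly one minimizer
$\xhat$. It is supported on $T\cup S$, and $\|x-\xhat\|_2\le g(S)$.
\end{corollary}

The proof is in Appendix C. Choosing the best $S$ gives \cite[Theorem 2]{LV}.

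\begin{theorem}\label{thm2}
Let $S^*$ minimize $g$ over $\mathcal{G}$ and let $\gamma=\gamma^*(S^*)$. Then
$L$ has exactly one minimizer $\xhat$. It is supported on $T\cup S^*$, and
$\|x-\xhat\|_2\le g(S^*)$.
\end{theorem}

\subsection{A Bound Computable in Polynomial Time}

For $0\le k\le|\Delta|$, let $S_k$ index the $k$ entries of $x_\Delta$ that are
largest in magnitude, with ties broken arbitrarily. Searching only these sets
takes at most $|\Delta|+1$ evaluations of $g$ and gives \cite[Theorem 3]{LV}.

\begin{theorem}\label{thm3}
Let $S^{**}$ minimize $g$ over those $S_k$ that lie in $\mathcal{G}$, and let
$\gamma=\gamma^*(S^{**})$. Then $L$ has exactly one minimizer $\xhat$. It is
supported on $T\cup S^{**}$, and $\|x-\xhat\|_2\le g(S^{**})$.
\end{theorem}

\begin{remark}[zero threshold]
These three statements are subject to the standing assumption $\gamma>0$. If the
selected set has $\gamma^*(S)=0$, then Theorem \ref{thm1} applies to every
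$\gamma>0$. It gives the same conclusions with the bound
$g(S)+\gamma\sqrt{|S|}\,f_1$.
\end{remark}

\section{Conclusions}

We have reproved the reg-mod-BPDN error bounds of \cite{LV} with no change in the
hypotheses or the constants. The analysis of the support reduces to one
inequality between a vector and its LS refit. That inequality holds for all
vectors, so it also applies to inexact solutions. For $\gamma>\gamma^*$,
(\ref{key}) and (\ref{corr}) below show that every $b$ with
$L(b)\le L(\xhat)+\epsilon$ satisfies
$\|b_R\|_1\le\epsilon/((\gamma-\gamma^*)\,\ERC)$.

\appendix

\subsection{Proof of Proposition \ref{prop1}}

The block $G$ of the positive definite matrix $Q$ is invertible. Let $W$ consist
of the columns of $Q^{-1}$ indexed by $S$, and call its two blocks $X$ and $Y$.
Then
\[
GX+A_T'A_SY=0,\qquad A_S'A_UW=I .
\]
The first equation gives $X=-G^{-1}A_T'A_SY$, hence $A_UW=MA_SY$. The second now
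reads $A_S'MA_SY=I$. So $P$ exists and equals $Y$, which proves (\ref{W}). Since
$Q$, $M$ and $P$ are symmetric, the rows of $Q^{-1}A_U'$ indexed by $S$ are
$W'A_U'=PA_S'M$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{lem1}
Under the hypotheses of Theorem \ref{thm1}, every $b$ with $b_R\ne0$ satisfies
$L(b)>L(p)$, where $p$ is its refit (\ref{refit}).
\end{lemma}

{\em Proof:} Let $e\triangleq Bb-Bp$ and $r\triangleq z-Bc$. Both are LS
residuals, so both are orthogonal to the range of $B_U$. That range contains
$Bp-Bc$, so $\langle z-Bp,e\rangle=\langle r,e\rangle$. Expanding the square of
$z-Bb=(z-Bp)-e$ gives
\begin{equation}
\frac12\|z-Bb\|_2^2-\frac12\|z-Bp\|_2^2=\frac12\|e\|_2^2-\langle r,e\rangle .
\label{quad}
\end{equation}
By (\ref{refit}) and Proposition \ref{prop1}, $p_S-b_S=PA_S'MA_Rb_R$. This has
$\ell_1$ norm at most $(1-\ERC)\|b_R\|_1$ by (\ref{erc}). The triangle inequality
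then gives
\begin{equation}
\|b_{T^c}\|_1-\|p_{T^c}\|_1\ge\|b_R\|_1-\|p_S-b_S\|_1\ge\ERC\,\|b_R\|_1 .
\label{pen}
\end{equation}
Adding $\gamma$ times (\ref{pen}) to (\ref{quad}), we obtain
\begin{equation}
L(b)-L(p)\ \ge\ \frac12\|e\|_2^2
+\Big(\gamma\,\ERC\,\|b_R\|_1-\langle r,e\rangle\Big). \label{key}
\end{equation}
The term in parentheses is nonnegative, because $B_U'r=0$ implies
\begin{equation}
\langle r,e\rangle=\langle r,B_Rb_R\rangle=\langle A_R'(y-Ac),b_R\rangle
\le\gamma^*\ERC\,\|b_R\|_1 . \label{corr}
\end{equation}
So if $L(b)\le L(p)$, both terms on the right of (\ref{key}) vanish. The first
gives $e=0$. The second then reads $\gamma\,\ERC\,\|b_R\|_1=0$, so $b_R=0$.
\hfill$\blacksquare$

\begin{lemma}\label{lem2}
If $Q$ is invertible, then $\|c-d\|_2\le\gamma\sqrt{|S|}\,f_1$ and
$\|c-x\|_2\le\eta$.
\end{lemma}

{\em Proof:} Let $\psi\triangleq B_U'(z-Bd)=Q(c_U-d_U)$. Add $t$ to the entry
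$d_i$, where $i\in U$. The quadratic term of $L$ changes by $-t\psi_i+O(t^2)$.
The penalty is unchanged if $i\in T$, and changes by at most $\gamma|t|$ if
$i\in S$. Minimality of $d$ therefore forces $\psi_T=0$ and
$\|\psi_S\|_\infty\le\gamma$. Hence $c_U-d_U=W\psi_S$. The first bound follows,
since $\|W\|_2\le f_1$ by (\ref{W}).

Next, $x$ vanishes outside $U\cup(\Delta\setminus S)$, so (\ref{obs}) and
(\ref{c}) give
\[
Q(c_U-x_U)=B_U'(z-B_Ux_U)
=\lambda\begin{bmatrix}\muhat_T-x_T\\0\end{bmatrix}+A_U'w
+A_U'A_{\Delta\setminus S}\,x_{\Delta\setminus S}.
\]
Multiply by $Q^{-1}$. The first two terms have norms at most
$\lambda f_2\|x_T-\muhat_T\|_2$ and $f_3\|w\|_2$. The only other nonzero entries
of $c-x$ are $-x_{\Delta\setminus S}$, which lie outside $U$. Together with the
third term, they form a vector of norm at most $f_4\|x_{\Delta\setminus S}\|_2$.
\hfill$\blacksquare$

\smallskip
To prove the theorem, let $b\ne d$. If $b_R=0$, then $L(b)>L(d)$ by the
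definition of $d$. If $b_R\ne0$, then $L(b)>L(p)\ge L(d)$ by Lemma \ref{lem1}. So
$d$ is the unique minimizer of $L$. Lemma \ref{lem2} and the triangle inequality
give (\ref{bound}). \hfill$\blacksquare$

\subsection{Proofs of Corollary \ref{cor1} and Theorems \ref{thm2} and
\ref{thm3}}

We have $y-Ac=A(x-c)+w$, and $x-c$ is supported on $T\cup\Delta$. By the
Cauchy--Schwarz inequality and Lemma \ref{lem2},
\[
\gamma^*\ERC=\|A_R'(y-Ac)\|_\infty\le\maxcor\cdot\eta+\|A_R'w\|_\infty .
\]
Inserting this into (\ref{bound}) with $\gamma=\gamma^*$ proves Corollary
\ref{cor1}. Theorems \ref{thm2} and \ref{thm3} are its cases $S=S^*$ and
$S=S^{**}$. These sets exist because $S_0=\emptyset\in\mathcal{G}$.
\hfill$\blacksquare$

\end{document}
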